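# Exact rate exponents for quantile regression with Gaussian SVMs: the upper quantile type cannot be dropped

Claude

*Autonomous unpublished manuscript*

**Abstract**

The learning rates of Eberts and Steinwart for support vector machines (SVMs) with Gaussian kernels and the pinball loss require enough conditional mass near the quantile (lower type $q$), but also not too much (upper type $r$). We show that the second requirement reflects a real weakness of the method. Let the inputs be uniform on a cube in $\mathbb R^d$, the outputs bounded, and the quantile function $\alpha$-Hölder. Let both type conditions hold uniformly in the input, with $q>1$ and $1\le r\le q$. We prove that the worst-case $L_q$-error of the best-tuned clipped SVM of width at most one is $n^{-\beta+o(1)}$, where $\beta=r\alpha/(2r\alpha(q-1)+qd)$. The lower bound holds for one fixed distribution, simultaneously for all such widths and all regularization parameters. The minimax exponent does not depend on $r$, and the SVM reaches it only if $r=q$. In particular, switching off the noise on a suitable set of arbitrarily small measure can slow the squared error of median regression from $n^{-2\alpha/(2\alpha+d)+o(1)}$ to $n^{-\alpha/(\alpha+d)+o(1)}$.

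**AMS subject classifications:** Primary 62G08; secondary 62C20, 68Q32.
**Keywords:** quantile estimation, support vector machines, lower bounds.

## 1 Introduction

Let $D=((x_1,y_1),\dots,(x_n,y_n))$ be an i.i.d. sample from a distribution $\mathrm P$ on $X\times[-1,1]$, and fix $\tau\in(0,1)$. Quantile regression asks for an estimate of the conditional $\tau$-quantile function $f^*$. A standard estimator is the SVM

$$f_{D,\lambda,\gamma}:=\arg\min_{f\in H_\gamma}\ \lambda\|f\|_{H_\gamma}^2+\frac1n\sum_{i=1}^n\psi(y_i-f(x_i)).\tag{1}$$

Here $\psi(t):=\max\{\tau t,(\tau-1)t\}$ represents the pinball loss, and $H_\gamma$ is the reproducing kernel Hilbert space (RKHS) of $k_\gamma(x,x')=\exp(-|x-x'|^2/\gamma^2)$.

Suppose that $f^*$ has smoothness $\alpha\ge1$ and that the conditional densities are bounded away from $0$ and $\infty$. Eberts and Steinwart [4] proved that the clipped SVM then achieves the squared $L_2$-error $n^{-2\alpha/(2\alpha+d)+\xi}$ for every $\xi>0$. More generally, they assume that the conditional mass within distance $s$ of the quantile is at least of order $s^{q-1}$ and at most of order $s^{r-1}$. The first condition, called lower type $q$, comes from [13] and makes the quantile easy to identify. The second, called upper type $r$, is introduced in [4] to control the approximation error. Without it, their argument gives only $n^{-\alpha/(\alpha+d)+\xi}$ for $q=2$; see the discussion after [4, Corollary 4.12].

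The upper type looks like an artifact of the proof. It fails when the observations are unusually concentrated at the quantile, and such observations should help. Nevertheless, we show that the slower rate is the true worst-case rate of the SVM. More generally, for uniform inputs, Hölder targets, $q>1$ and $1\le r\le q$, the exact exponent of the $L_q$-error under optimal tuning over $\lambda>0$ and $\gamma\in(0,1]$ is

$$\beta(q,r):=\frac{r\alpha}{2r\alpha(q-1)+qd}.\tag{2}$$

The minimax exponent of the same class is $\beta(q,q)$. Thus the SVM learns as if the smoothness were $\alpha r/q$. It follows that the exponents in [4, Corollaries 4.12 and 4.13] are sharp for $q\ge2$, whereas for $1<q<2$ we replace them by larger, sharp ones.

We now fix notation. The set $X$ is an open cube contained in the unit ball of $\mathbb R^d$, and $\mathrm P_X$ is the uniform distribution on $X$. As in [4], widths lie in $(0,1]$. We write $\widehat f$ for $f$ clipped to $[-1,1]$, and

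$$\mathcal E(f):=\mathbb E_{\mathrm P}\,\psi(y-f(x))-\mathbb E_{\mathrm P}\,\psi(y-f^*(x))$$

for the excess risk. Open balls are denoted by $B(z,t)$ and Lebesgue measure by $\operatorname{vol}$. For $\alpha>0$, the norm of $C^\alpha(\mathbb R^d)$ is the maximum of the supremum norms of the derivatives of order at most $\lceil\alpha\rceil-1$ and of the $(\alpha+1-\lceil\alpha\rceil)$-Hölder constants of the highest ones. We fix $\phi\in C^\infty(\mathbb R^d)$ with values in $[0,1]$, equal to one on $B(0,1/2)$ and supported in $B(0,1)$.

Section 2 provides two estimates for Gaussian RKHSs. Section 3 presents the lower bound, and Section 4 the matching upper bound and the minimax exponent. Both sections end with a comparison to earlier work. The proofs are collected in Section 5.

## 2 Estimates on functions in Gaussian RKHSs

Let $\pi_\gamma$ be the normal distribution with density $(\gamma/(2\sqrt\pi))^de^{-\gamma^2|\omega|^2/4}$. Then $k_\gamma(x,x')=\int e^{i\omega\cdot(x-x')}\,d\pi_\gamma(\omega)$. By the Cauchy–Schwarz inequality, every $f\in H_\gamma$ therefore extends to an entire function with

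$$|f(x+iy)|\le\|f\|_{H_\gamma}\,e^{2|y|^2/\gamma^2},\qquad x,y\in\mathbb R^d.\tag{3}$$

An accurate clipped SVM may still be exponentially large on a small set before clipping. The first result shows that this does no harm near points where that set is sparse at all scales.

**Theorem 2.1.** *Let $\Lambda\ge1$ and $\gamma,R\in(0,1]$. Let $F$ be entire on $\mathbb C^d$ with $|F(x+iy)|\le\exp(\Lambda+2|y|^2/\gamma^2)$. Assume that $N,h,\eta>0$ satisfy*

$$N\ge\sqrt\Lambda/\gamma+\Lambda/R,\qquad 1/N\le h\le R/8,\qquad\sqrt\eta\,Nh\log N\le c_0,$$

*where $c_0>0$ is a suitable constant depending only on $d$. If $z\in\mathbb R^d$ and*

$$\operatorname{vol}\{x\in B(z,t):|F(x)|>1\}\le(\eta t)^d\qquad\text{for all }t\in[h,R],$$

*then $|\partial^mF|\le C_{d,m}N^{|m|}$ on $B(z,h)$ for every multi-index $m$.*

This is a local estimate of Logvinenko–Sereda type, cf. [9]. Its proof combines Poisson majorization with the familiar device of absorbing a weighted supremum.

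The second result allows us to test the optimality conditions of (1) against compactly supported functions. A *bump* with centre $z$, width $h$ and degree at most $k$ is a function $g=(\phi p)((\cdot-z)/h)$, where $p$ is a polynomial of degree at most $k$. We write $[g]$ for the largest absolute coefficient of $p$.

**Theorem 2.2.** *There is a constant $C_0$, depending only on $d$, such that the following holds with $\Phi_\gamma(M):=\min\{\gamma^2M^2,\,C_0M\log M\}$. Let $f=\sum_ia_ik_\gamma(x_i,\cdot)$ with $x_i\in X$ and $\gamma\in(0,1]$. Let $g$ be a bump with centre $z$, width $h\le1$ and degree at most $k$, and let $J\in\mathbb N$. Then, with $C=C(d,k,J)$:*

*(a) For all $M\ge2$,*

$$\Big|\sum_ia_ig(x_i)\Big|\le C[g]\Big((Mh)^{-J}\|a\|_1+\gamma^{-d/2}e^{\Phi_\gamma(M)}\|f\|_{H_\gamma}\Big).$$

*(b) If $\gamma\le h$, there is a function $g^\sharp$ supported in $B(z,h)$ such that $\|g^\sharp-g\|_\infty\le C[g](\gamma/h)^2$ and*

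$$\Big|\sum_ia_ig(x_i)-(\gamma\sqrt\pi)^{-d}\int fg^\sharp\,dx\Big|\le C[g](\gamma/h)^{2J}\|a\|_1.$$

## 3 Lower bounds for SVMs for quantile regression

**Definition 3.1.** *Let $\alpha>0$, $q>1$, $1\le r\le q$ and $b\in(0,1)$. The class $\mathcal P_b(\alpha,q,r)$ consists of the distributions on $X\times[-1,1]$ with uniform marginal for which there is an $f^*$ with $\|f^*\|_{C^\alpha(\mathbb R^d)}\le1/b$ such that, for all $x\in X$ and $s\in(0,b]$, both*

$$\mathrm P(y\le f^*(x)+s\mid x)-\tau\qquad\text{and}\qquad\tau-\mathrm P(y<f^*(x)-s\mid x)$$

*lie in $[bs^{q-1},\,b^{-1}s^{r-1}]$.*

If there is no atom at the quantile, these are the lower $\infty$-average type $q$ and the upper $\infty$-average type $r$ of [4, Definitions 4.2 and 4.4]. For $r>1$ our upper bound excludes such atoms, and for $r=1$ it is void.

The conditional excess risk at $f^*(x)\pm t$ is the integral over $s\in(0,t)$ of the respective expression in Definition 3.1; cf. [13, Proposition 4.1]. Hence, with constants depending only on $b,q,r$,

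$$c\|\widehat f-f^*\|_{L_q(\mathrm P_X)}^q\le c'\int\min\{|f-f^*|^q,|f-f^*|\}\,d\mathrm P_X\le\mathcal E(f)\le C\|f-f^*\|_{L_r(\mathrm P_X)}^r.\tag{4}$$

Our examples have the following form. Given $f^*\in C^\alpha(\mathbb R^d)$ with $|f^*|\le1/2$ and a measurable $A\subset X$, let

$$y=f^*(x)+SW.\tag{5}$$

The sign $S$ is independent of $(x,W)$ and equals $-1$ with probability $\tau$. The magnitude $W\in[0,1/2]$ satisfies, uniformly in $x$ and $s\in(0,1/2]$,

$$\mathrm P(W\le s\mid x)\asymp\begin{cases}s^{r-1},&x\in A,\\ s^{q-1},&x\notin A.\end{cases}\tag{6}$$

Every such distribution belongs to $\mathcal P_b(\alpha,q,r)$ for all sufficiently small $b$. The following theorem is the main result.

**Theorem 3.2.** *For every $\alpha>0$ there are an open set $A\subset X$, whose volume can be taken arbitrarily small, and an $f^*\in C^\alpha(\mathbb R^d)$ with $|f^*|\le1/2$ that have the following property. Let $\tau\in(0,1)$, $q>1$, $1\le r\le q$, and let $\mathrm P$ satisfy (5) and (6). Then, for every $\xi>0$ and all sufficiently large $n$, with probability at least $1-n^{-2}$,*

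$$\mathrm P_X\Big(|f_{D,\lambda,\gamma}-f^*|>n^{-\beta(q,r)-\xi}\Big)\ge n^{-\xi}\qquad\text{for all }\lambda>0,\ \gamma\in(0,1].$$

Since $|f^*|\le1/2$, clipping does not change the set in question. Together with (4), this gives the next corollary.

**Corollary 3.3.** *Let $\mathrm P$ be as in Theorem 3.2, $v\in(0,\infty]$ and $\xi>0$. For all sufficiently large $n$, with probability at least $1-n^{-2}$,*

$$\inf_{\lambda>0,\ \gamma\in(0,1]}\|\widehat f_{D,\lambda,\gamma}-f^*\|_{L_v(\mathrm P_X)}\ge n^{-\beta(q,r)-\xi},\qquad\inf_{\lambda>0,\ \gamma\in(0,1]}\mathcal E(\widehat f_{D,\lambda,\gamma})\ge n^{-q\beta(q,r)-\xi}.$$

Thus no rule for selecting $(\lambda,\gamma)$ from this range does better, even one that knows $f^*$. By the Borel–Cantelli lemma, the bounds hold almost surely for all large $n$.

**Example 3.4.** Let $\tau=1/2$, and let $U$ be uniform on $[-1/2,1/2]$ and independent of $x$. For $y=f^*(x)+U$, Theorem 4.1 below gives the squared $L_2$-error $n^{-2\alpha/(2\alpha+d)}$ up to logarithms. Now remove the noise on $A$:

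$$y=f^*(x)+\mathbf 1_{X\setminus A}(x)\,U.$$

This is the case $(q,r)=(2,1)$. The squared error of the best-tuned SVM becomes $n^{-\alpha/(\alpha+d)+o(1)}$.

The same happens if the noise on $A$ is removed only with probability $1/2$. That variant literally has lower and upper type $2$ in the sense of [4], whose definitions use open intervals. Hence the no-atom hypothesis of [4, Theorem 4.7] is also needed in [4, Corollary 4.12], where the preprint does not repeat it.

Atoms are not the cause of the slowdown, however. For $r>1$, one may take $\mathrm P(W\le s\mid x)$ equal to $(2s)^{r-1}$ on $A$ and $(2s)^{q-1}$ elsewhere. Then all conditional distributions have densities.

The most general quantile rate in [4] is $n^{-r\alpha/(r\alpha(2-\vartheta)+d)+\xi}$ for the excess risk. It is proved in [4, Corollary 4.9 and Theorem 4.10] under upper type $r$ and the variance bound

$$\mathbb E_{\mathrm P}\big(\psi(y-\widehat f(x))-\psi(y-f^*(x))\big)^2\le V\mathcal E(\widehat f)^\vartheta.\tag{7}$$

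Testing (7) with $f=f^*\pm t$ gives $t^2\le Ct^{r\vartheta}$, so only pairs with $r\vartheta\le2$ can occur. Conversely, for $q:=2/\vartheta\ge2$, the Lipschitz continuity of $\psi$ and (4) imply (7). Corollary 3.3 therefore yields the following.

**Corollary 3.5.** *Let $\alpha>0$, $\vartheta\in(0,1]$ and $1\le r\le2/\vartheta$. There is a distribution with $f^*\in C^\alpha(\mathbb R^d)$, upper $\infty$-average type $r$ and variance bound (7) such that, almost surely, for every $\xi>0$ and all large $n$,*

$$\inf_{\lambda>0,\ \gamma\in(0,1]}\mathcal E(\widehat f_{D,\lambda,\gamma})\ge n^{-\frac{r\alpha}{r\alpha(2-\vartheta)+d}-\xi}.$$

Informally, the example works as follows. Suppose that the SVM resolves details down to scale $h$. The set $A$ contains many isolated balls of a slightly smaller radius $w$, on which $f^*$ is a monomial of high degree and height $w^\alpha$. The SVM can fit this monomial, but only by becoming much larger on the surrounding ball of radius $h$, as in the superoscillation of band-limited functions [1]. Fitting gains roughly $h^{r\alpha}$ in risk, while an error $\delta$ in the noisy surroundings costs only $\delta^q$. The SVM therefore accepts errors up to $\delta\approx h^{r\alpha/q}$, far above the usual bias $h^\alpha$ when $r<q$.

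We close this section with related work. Upper bounds for (1) were also obtained by Xiang [17]. Later optimal rates for pinball loss minimization, for instance with ReLU networks [11] or random features [16], again assume a bounded conditional density. We know of no earlier result showing that such an assumption is needed for Gaussian SVMs. The closest observation is due to Kane, Karmalkar and Price [7], who note that $L_1$ polynomial regression can amplify a bounded perturbation in the supremum norm. Their example does not concern rates in $n$, and the $L_1$-error in it remains of the order of the perturbation. Finally, for least squares and under a condition on the eigenfunctions, Lin and Reimherr [10] obtain optimal rates with a fixed width and exponentially small $\lambda$. Theorem 3.2 covers that tuning as well, for widths at most one.

## 4 Exact exponents for SVMs and for arbitrary estimators

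From now on, write $\beta:=\beta(q,r)$ and

$$\varepsilon_n:=n^{-\beta},\qquad h_n:=\varepsilon_n^{q/(r\alpha)},\qquad\text{so that}\qquad nh_n^d=\varepsilon_n^{-2(q-1)}.\tag{8}$$

The next theorem shows that the exponent in Theorem 3.2 is attained.

**Theorem 4.1.** *Let $\alpha,q,r,b$ be as in Definition 3.1, let $\varrho\ge1$, and put $\gamma:=h_n$ and $\lambda:=h_n^{d+r\alpha}$. There is a constant $C$ such that, for all sufficiently large $n$ and all $\mathrm P\in\mathcal P_b(\alpha,q,r)$, with probability at least $1-n^{-\varrho}$,*

$$\|\widehat f_{D,\lambda,\gamma}-f^*\|_{L_q(\mathrm P_X)}^q+\mathcal E(f_{D,\lambda,\gamma})\le n^{-q\beta(q,r)}(\log n)^C.$$

Other estimators are not harmed by a small $r$. To state this, note that $\mathcal P_b(\alpha,q,q)\subset\mathcal P_b(\alpha,q,r)\subset\mathcal P_b(\alpha,q,1)$.

**Theorem 4.2.** *Let $\alpha>0$ and $q>1$.*

*(a) For $b\in(0,1)$ and $\varrho\ge1$ there is an estimator $f_D$ such that, for all sufficiently large $n$ and all $\mathrm P\in\mathcal P_b(\alpha,q,1)$, with probability at least $1-n^{-\varrho}$,*

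$$\|f_D-f^*\|_{L_\infty(X)}\le C(\log n/n)^{\beta(q,q)}.$$

*(b) If $b$ is sufficiently small, there is a $c>0$ such that every estimator satisfies, for all sufficiently large $n$,*

$$\sup_{\mathrm P\in\mathcal P_b(\alpha,q,q)}\mathbb E\|f_D-f^*\|_{L_1(\mathrm P_X)}\ge cn^{-\beta(q,q)}.$$

Since $\beta(q,r)$ is strictly increasing in $r$, we arrive at the following characterization.

**Corollary 4.3.** *For sufficiently small $b$, the clipped SVM with optimally chosen $\lambda>0$ and $\gamma\in(0,1]$ attains the minimax exponent of the $L_q$-error over $\mathcal P_b(\alpha,q,r)$ if and only if $r=q$.*

For $q\ge2$ and $\alpha\ge1$, the exponent in Theorem 4.1 is that of [4, Corollary 4.9] with $\vartheta=2/q$. There we only replace $n^\xi$ by logarithms, as was done for expectiles in [5] and for least squares in [6]. For $1<q<2$ the exponent is larger than that of [4]. If $r=q$, the rate of [4, Corollary 4.13] improves, up to logarithms, from

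$$n^{-\frac{q\alpha}{q\alpha+d}+\xi}\qquad\text{to}\qquad n^{-\frac{q\alpha}{2\alpha(q-1)+d}}.$$

This is faster than $1/n$ when $\alpha(2-q)>d$. We do not claim that a training/validation approach finds the required parameters in this range.

Theorem 4.2 serves as a benchmark and uses standard ideas. For $q=2$ its exponent is classical [3, 14]. The power $1/(2(q-1))$ is familiar from parametric quantile estimation [8], and controlling a polynomial through quantiles on subcells follows [7].

## 5 Proofs

The letters $c,C$ denote positive constants that may change from line to line. They never depend on $n$, $D$, $\lambda$ or $\gamma$.

### 5.1 Proofs of Section 2

*Proof of Theorem 2.1.* Put $u:=\log^+|F|$ and $s_0:=\gamma\sqrt\Lambda$. For $x\in\mathbb R^d$ and a real unit vector $e$, the function $v(\zeta):=u(x+\zeta e)$ is continuous and subharmonic on $\mathbb C$. It is bounded by $3\Lambda$ for $|\operatorname{Im}\zeta|\le s_0$. Let $p_s(t):=s/(\pi(s^2+t^2))$. Since $\Lambda/s_0\le N$, the maximum principle for bounded functions on a strip gives

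$$v(t+is)\le3N|s|+(p_{|s|}*v|_{\mathbb R})(t),\qquad0<|s|\le s_0.$$

Let $0<\rho\le s_0$ and $|\zeta|\le\rho/2$. By the sub-mean value property and $v\ge0$, the value $v(\zeta)$ is at most $C$ times the mean of $v$ over the square $[-\rho,\rho]^2$. For $0<s\le\rho$ we have $\int_{-\rho}^\rho p_s(t'-t)\,dt'\le C\min\{1,\rho^2/t^2\}$. Hence

$$u(x+\zeta e)\le CN\rho+C\int_{|t|\le R/8}\min\Big\{\frac1\rho,\frac\rho{t^2}\Big\}\,u(x+te)\,dt.\tag{9}$$

Here the integral over $|t|>R/8$, which is at most $16\Lambda\rho/R$, has been absorbed in the first term. For $\zeta=0$, inequality (9) also holds when $\rho>s_0$, because then $u(x)\le\Lambda\le N\rho$.

Define $\ell(x):=|x-z|+h$, $U:=\sup_{\mathbb R^d}u/\ell<\infty$ and $E:=\{x\in\mathbb R^d:u(x)>0\}$. Fix $x$ with $\ell:=\ell(x)\le R/2$. For $T\in[\ell,R/2]$ we have $B(x,T)\subset B(z,2T)$, and $u\le2UT$ on $B(x,T)$. Averaging over a uniform direction $e$, polar coordinates and rearrangement yield

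$$\mathbb E_e\int_{|t|\le T}u(x+te)\,dt\le CUT\int_{E\cap B(x,T)}|y-x|^{1-d}\,dy\le CUT\operatorname{vol}(E\cap B(x,T))^{1/d}\le CU\eta T^2.$$

Now average (9) over $e$, with $\zeta=0$ and $\rho=\sqrt\eta\,\ell$. Cover the domain of integration by $|t|\le\ell$ and at most $\log_2N$ dyadic shells $T/2<|t|\le T$ with $2\ell\le T<R/4$. Since $\eta\log N\le1$, we obtain

$$u(x)\le C\big(N\rho+U\eta\ell^2/\rho+U\eta\rho\log N\big)\le C_1\sqrt\eta\,(N+U)\,\ell(x).\tag{10}$$

If instead $\ell(x)>R/2$, then $u(x)\le\Lambda\le2N\ell(x)$. For small $c_0$ we have $C_1\sqrt\eta\le1/2$. Thus $U\le\max\{2N,(N+U)/2\}$, that is, $U\le2N$. By (10), it follows that $u\le3C_1\sqrt\eta\,N\ell$ wherever $\ell\le R/2$.

Finally, let $x\in B(z,h)$ and insert this bound into (9) with $\rho=1/N\le s_0$. For $|t|\le R/8$ we have $\ell(x+te)\le2h+|t|\le R/2$. Therefore

$$u(x+\zeta e)\le C+C\sqrt\eta\,Nh\log N\le C,\qquad|\zeta|\le1/(2N).$$

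Cauchy's estimates bound all directional derivatives at $x$, and polarization gives the assertion. □

*Proof of Theorem 2.2.* Assume $[g]=1$. Let $\mathcal F$ denote the Fourier transform, and put $\nu(\omega):=\sum_ia_ie^{i\omega\cdot x_i}$. Then

$$\sum_ia_ig(x_i)=(2\pi)^{-d}\int\mathcal Fg\cdot\nu\,d\omega,\qquad\|f\|_{H_\gamma}^2=\int|\nu|^2\,d\pi_\gamma.$$

By scaling, $\|\mathcal Fg\|_2\le C$, and $\int|h\omega|^j|\mathcal Fg|\,d\omega\le C_j$ for all $j\ge0$.

(a) The frequencies $|\omega|>M$ contribute at most $C(Mh)^{-J}\|a\|_1$. Moreover,

$$\int_{|\omega|\le M}|\nu|^2\,d\omega\le C\gamma^{-d}e^{\gamma^2M^2/4}\|f\|_{H_\gamma}^2.$$

The Cauchy–Schwarz inequality now gives the claim with $\gamma^2M^2$ in place of $\Phi_\gamma(M)$.

For the other bound, put $\nu_m:=\sum_ia_ix_i^me^{-|x_i|^2}$. Expanding the kernel $k_1$ and using $\pi_1\le\gamma^{-d}\pi_\gamma$, we find

$$\sum_m\frac{2^{|m|}}{m!}\nu_m^2=\int|\nu|^2\,d\pi_1\le\gamma^{-d}\|f\|_{H_\gamma}^2.$$

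Thus $|\nu_m|\le\sqrt{m!}\,\gamma^{-d/2}\|f\|_{H_\gamma}$. We also have $|\nu_m|\le\|a\|_1$.

Let $|\omega|\le M$. By Cauchy's estimates, the Taylor coefficients $b_m$ of $x\mapsto e^{i\omega\cdot x+x\cdot x}$ satisfy $|b_m|\le e^{CM}4^{-|m|}$. In $\nu(\omega)=\sum_mb_m\nu_m$, use the first bound on $\nu_m$ for $|m|\le C'M$ and the second for the remaining terms. For large $C'=C'(d)$ this gives

$$|\nu(\omega)|\le e^{C_0M\log M}\gamma^{-d/2}\|f\|_{H_\gamma}+e^{-M}\|a\|_1.$$

Since $\|\mathcal Fg\|_1\le C$ and $e^{-M}\le C(Mh)^{-J}$, assertion (a) follows.

(b) Let $g^\sharp:=\sum_{j<J}(-\gamma^2\nabla^2/4)^jg/j!$, where $\nabla^2$ is the Laplacian. This function has the stated support and distance from $g$. Put $G(x):=(\gamma\sqrt\pi)^{-d}e^{-|x|^2/\gamma^2}$ and $t:=\gamma^2|\omega|^2/4$. Then

$$|\mathcal F(g-G*g^\sharp)|=|\mathcal Fg|\Big(1-e^{-t}\sum_{j<J}\frac{t^j}{j!}\Big)\le|\mathcal Fg|\,t^J.$$

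Hence $\|g-G*g^\sharp\|_\infty\le C(\gamma/h)^{2J}$. It remains to note that $\sum_ia_i(G*g^\sharp)(x_i)=(\gamma\sqrt\pi)^{-d}\int fg^\sharp\,dx$. □

### 5.2 Proofs related to the lower bound

*Construction of $f^*$ and $A$.* For $j,k\ge1$ put $R_{j,k}:=R_0(jk)^{-2}$. These radii are summable. Hence, for small $R_0$, the cube $X$ contains pairwise disjoint balls $B(z_0,4R_0)$, $B(z_1,4R_0)$ and $B(z_{j,k},2R_{j,k})$. Define $\chi_k(u):=c_ku_1^k\phi(u)$, where $c_k>0$ is so small that $\|\chi_k\|_{C^\alpha}\le1/2$.

Consider all pairs $(j,k)$ with $k\ge4\alpha$ and $w_j:=2^{-j}\le R_{j,k}$. For each of them, let $Z_{j,k}$ be a maximal $2w_j^{1-2\alpha/k}$-separated subset of $B(z_{j,k},R_{j,k})$. Set

$$f^*(x):=\frac12\phi\Big(\frac{x-z_1}{4R_0}\Big)+\sum_{(j,k)}\sum_{z\in Z_{j,k}}w_j^\alpha\,\chi_k\Big(\frac{x-z}{w_j}\Big),\qquad A:=\bigcup_{(j,k)}\bigcup_{z\in Z_{j,k}}B(z,w_j/2).$$

The summands have disjoint supports and uniformly bounded $C^\alpha$-norms, and only finitely many belong to each $j$. The series therefore converges uniformly together with its derivatives of order less than $\alpha$. Since two points meet at most two supports, $f^*\in C^\alpha(\mathbb R^d)$. Moreover, $|f^*|\le1/2$ and $\operatorname{vol}(A)\le CR_0^d$.

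We will use that $f^*=0$ on $B(z_0,2R_0)$, that $f^*=1/2$ on $B(z_1,2R_0)$, and that $A$ meets neither ball. In addition, $|f^*|\le w_j^\alpha$ on $B(z,R_{j,k})$ for $z\in Z_{j,k}$.

*Choice of parameters.* It suffices to treat $\xi\le\alpha/2$. Fix an integer $k\ge4\alpha$ so large that $\kappa:=2\alpha/k$ satisfies

$$8\kappa(d+r\alpha)\le\min\{\xi,\beta(q-1)\},\qquad\text{and put}\qquad\theta:=\frac{\min\{\xi,\beta\}}{20dk}.\tag{11}$$

From now on, constants may depend on $\mathrm P$, $\xi$ and $k$. The sample size is assumed to exceed a threshold that is independent of $\lambda$ and $\gamma$.

A *dyadic* number is an integer power of $2$. Let $\mathcal H$ be the set of dyadic numbers in $[n^{-1/d+\theta},n^{-\theta}]$. For $h\in\mathcal H$ and $l\in\{0,1\}$, let $Z_h^l$ be a maximal $2h$-separated subset of $B(z_l,R_0)$. Call $j$ *relevant* if $n^{-2}\le w_j\le n^{-\theta}$. For such $j$ we have $R_{j,k}\ge c/\log^2n$, so $Z_{j,k}$ is defined. Finally, write $y_i=f^*(x_i)+S_iW_i$ and

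$$\sigma_i:=\tau-\mathbf 1\{S_i=-1\}.$$

The $\sigma_i$ are centred and independent of the inputs. The next lemma collects everything we need about the sample.

**Lemma 5.1.** *There are constants $c,C,K$ such that, for large $n$, the following statements hold together with probability at least $1-n^{-2}$.*

*(i) For every ball $B$, every $s\ge0$, each $A'\in\{A,X\setminus A\}$ and each sign $\varsigma$, the number of $i$ with $x_i\in B\cap A'$, $W_i\le s$ and $S_i=\varsigma$ lies between $\mathsf m/2-C\log n$ and $2\mathsf m+C\log n$, where $\mathsf m$ is its expectation.*

*(ii) The inputs are $n^{-5}$-separated, and each ball $B(x_i,n^{-1/d-\theta})$ contains at most $K$ of them.*

*(iii) Let $g$ be a bump of width $h\in\mathcal H$ and degree at most $k$, with centre in $Z_h^0$, in $Z_h^1$, or in $Z_{j,k}$ for a relevant $j$. Then $|\sum_i\sigma_ig(x_i)|\le C[g]\sqrt{nh^d\log n}$.*

*(iv) For each $h\in\mathcal H$, at least a fraction $c$ of the points $z\in Z_h^0$ satisfy $|\sum_i\sigma_i\phi((x_i-z)/h)|\ge c\sqrt{nh^d}$.*

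*Proof.* We show that each statement fails with probability $O(n^{-3})$. The sets in (i) form a VC class, so (i) follows from the relative deviation inequalities of Vapnik and Chervonenkis; see [2, Theorem 5.1]. By a union bound, (ii) fails with probability at most $Cn^{2-5d}+n(Cn^{-d\theta})^K$.

For (iii) and (iv), condition on the inputs. By (i) and $nh^d\ge n^{d\theta}$, we may assume that the balls $B(z,h)$ and $B(z,h/2)$ in question each contain between $cnh^d$ and $Cnh^d$ inputs. It suffices to prove (iii) for monomials. There are polynomially many centres and widths, so Hoeffding's inequality and a union bound apply.

The sums in (iv) are conditionally independent and centred. Their variances are of order $nh^d$, and their fourth moments are at most $C(nh^d)^2$. By the Paley–Zygmund inequality, each has modulus at least $c\sqrt{nh^d}$ with probability at least $c$. Since $|Z_h^0|\ge cn^{d\theta}$, Hoeffding's inequality gives (iv). □

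*Proof of Theorem 3.2.* Fix a sample as in Lemma 5.1; the rest of the argument is deterministic. Put

$$\delta_0:=n^{-\xi}\varepsilon_n,\qquad\delta:=n^{-\xi/2}\varepsilon_n,\qquad\eta:=n^{-\xi/(2d)}.$$

Suppose that, for some $\lambda>0$ and $\gamma\in(0,1]$, the function $f:=f_{D,\lambda,\gamma}$ satisfies

$$\mathrm P_X(E)<n^{-\xi},\qquad\text{where }E:=\{x\in X:|f(x)-f^*(x)|>\delta_0\}.\tag{12}$$

We will derive a contradiction. Comparison with the zero function gives $\lambda\|f\|_{H_\gamma}^2\le1$. The optimality condition for (1) reads

$$f=\sum_ia_ik_\gamma(x_i,\cdot),\qquad a_i=\frac{\zeta_i}{2\lambda n},\qquad\zeta_i\in\partial\psi(y_i-f(x_i))\subset[\tau-1,\tau].$$

We have $\sigma_i\in\partial\psi(S_iW_i)$, and $\partial\psi$ is monotone. Therefore

$$(\zeta_i-\sigma_i)\,(f^*-f)(x_i)\ge0,\qquad\text{and}\qquad\zeta_i=\sigma_i\ \text{ if }W_i>|(f^*-f)(x_i)|.\tag{13}$$

Call a point $z$ *$t_0$-good* if $\operatorname{vol}(E\cap B(z,t))\le(\eta t)^d$ for all $t\ge t_0$. If $z$ is not $t_0$-good, the Hardy–Littlewood maximal function of $\mathbf 1_E$ exceeds $c\eta^d$ on $B(z,t_0)$. By the weak type $(1,1)$ inequality and (12), every family of disjoint balls of radius $t_0$ with total volume above $Cn^{-\xi/2}$ thus has a $t_0$-good centre.

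With $t_0=h\in\mathcal H$, this applies to $Z_h^1$ and to the subset of $Z_h^0$ given by Lemma 5.1(iv). With $t_0=w_j$, it applies to $Z_{j,k}$ for every relevant $j$. Indeed, by (11) the total volume is then at least

$$cR_{j,k}^d\,w_j^{d\kappa}\ge cn^{-\xi/4}(\log n)^{-2d}.$$

**Step 1: the resolution of $f$ is not much finer than $n^{-1/d}$.** Put $h_0:=n^{-1/d-\theta}$ and $M_0:=n^{1/d+2\theta}$. Choose $i$ with $|a_i|\ge\|a\|_1/n$, and consider

$$g(x):=\phi\Big(\frac{x-x_i}{h_0}\Big)\prod_{l\ne i,\ |x_l-x_i|<h_0}\frac{|x-x_l|^2}{|x_i-x_l|^2}.$$

This bump equals one at $x_i$ and vanishes at all other inputs. By Lemma 5.1(ii), its degree is at most $2K$ and $[g]\le Cn^{10K}$. Apply Theorem 2.2(a) with $M=M_0$, and with $J$ so large that the first term is at most $\|a\|_1/(2n)$. This gives

$$\|a\|_1\le\Gamma\|f\|_{H_\gamma},\qquad\Gamma:=n^C\gamma^{-d/2}e^{\Phi_\gamma(M_0)}.$$

On the other hand, $a_l(y_l-f(x_l))\ge0$ for all $l$, so $\|f\|_{H_\gamma}^2=\sum_la_lf(x_l)\le\|a\|_1$. Consequently, $\|f\|_{H_\gamma}\le\Gamma$ and $\|a\|_1\le\Gamma^2$.

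Suppose that $\gamma<1/M_0$. Then $\Phi_\gamma(M_0)\le1$ and $h_0/\gamma\ge n^\theta$. At distance at least $h_0$ from all inputs we obtain

$$|f|\le n^C\gamma^{-d}e^{-h_0^2/\gamma^2}=o(1),$$

uniformly in such $\gamma$. The remaining points have volume $O(nh_0^d)=o(1)$. Since $f^*=1/2$ on $B(z_1,R_0)$, this contradicts (12). Hence $\gamma\ge1/M_0$.

Now define

$$\Lambda:=\log n+\min\{\log^+(1/\lambda),\Phi_\gamma(M_0)\},\qquad N:=(\sqrt\Lambda/\gamma+\Lambda)\log^3n.$$

Our two norm bounds give $\|f\|_{H_\gamma}\le e^{C\Lambda}$. The two terms in the definition of $\Phi_\gamma$ give $\sqrt\Lambda/\gamma\le2M_0\sqrt{\log n}$ and $\Lambda\le CM_0\log n$. Thus

$$N\le n^{1/d+3\theta}.\tag{14}$$

By (3), every $F=(f-v)/t$ with $v\in\{0,1/2\}$ and $t\ge\delta_0$ satisfies the growth condition of Theorem 2.1, with $C\Lambda$ in place of $\Lambda$. For $R\ge c/\log^2n$, the first condition on $N$ in that theorem holds for our $N$ and for every larger number.

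**Step 2: the resolution is not too coarse.** The ball $B(0,1/2)$ contains two balls such that the values of $\chi_k$ on one exceed its values on the other by at least some $c_*>0$. Let $w=w_j$ be the smallest dyadic number with $c_*w^\alpha\ge3\delta_0$. Since $16\theta\le\beta/\alpha<1$ and $\xi\le\alpha/2$, the index $j$ is relevant. Choose a $w$-good $z\in Z_{j,k}$. As $\eta\to0$, both rescaled balls contain points outside $E$. Hence $f$ oscillates by at least $\delta_0$ on $B(z,w)$.

Suppose that $N\le N':=1/(w\log n)$. Apply Theorem 2.1 to $f/(w^\alpha+\delta_0)$, with $N'$ in place of $N$, with $h=1/N'$ and $R=R_{j,k}$. It gives $|\nabla f|\le C\delta_0N'$ on $B(z,w)$. The oscillation is then at most $C\delta_0/\log n$, a contradiction. Thus $N>N'$, and in particular

$$N^{-\alpha}\le\delta.\tag{15}$$

From now on, $h$ is the dyadic number with

$$n^{4\theta}\le Nh<2n^{4\theta}.$$

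By (14), (15) and (11), we have $h\in\mathcal H$. Moreover, (11) gives $\sqrt\eta\,Nh\log N\to0$.

**Step 3: a local optimality condition.** We claim that there is a number $\mu\ge0$ with the following property. For every bump $g$ of width $h$, centre $z$ and degree at most $k$, there is a $g^\sharp$ supported in $B(z,h)$ such that

$$\|g^\sharp-g\|_\infty\le n^{-\theta}[g]\qquad\text{and}\qquad\Big|\sum_i\zeta_ig(x_i)-n\mu\int fg^\sharp\,dx\Big|\le[g].\tag{16}$$

To see this, we apply Theorem 2.2 to $\sum_i\zeta_ik_\gamma(x_i,\cdot)=2\lambda nf$, with $J\theta\ge2$. Note that $\|\zeta\|_1\le n$.

If $\log(1/\lambda)\le\log^2n$, then $N\le C\gamma^{-1}\log^5n$, and so $\gamma/h\le n^{-\theta}$. Part (b) gives (16) with $\mu:=2\lambda(\gamma\sqrt\pi)^{-d}$.

Otherwise, $\Lambda\le2\log(1/\lambda)$. The number $M:=n^\theta/h$ satisfies

$$M\le n^{-2\theta}\max\{\sqrt\Lambda/\gamma,\Lambda\}\qquad\text{and}\qquad\log M\le C\log n.$$

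Whichever term attains the maximum, we get $\Phi_\gamma(M)\le\Lambda/8\le\frac14\log(1/\lambda)$. Since $\|2\lambda nf\|_{H_\gamma}\le2n\sqrt\lambda$ and $\gamma\ge1/M_0$, part (a) yields

$$\Big|\sum_i\zeta_ig(x_i)\Big|\le C[g]\big(n^{-1}+nM_0^{d/2}\lambda^{1/4}\big)\le[g].$$

So (16) holds with $\mu:=0$ and $g^\sharp:=g$.

**Step 4: the noise forces $h\ge h_n$.** Let $z$ be $h$-good. Suppose that $|f^*-v|\le\delta$ on $B(z,R)\subset X$, where $v\in\{0,1/2\}$ and $R\ge c/\log^2n$. Theorem 2.1, applied to $(f-v)/(2\delta)$, shows that

$$|\partial^m(f-v)|\le C\delta N^{|m|}\quad\text{on }B(z,h),\qquad|m|\le k.\tag{17}$$

In particular, $|f-f^*|\le C\delta$ on $B(z,h)$. By (13) and Lemma 5.1(i), every bump $g$ with centre $z$, width $h$ and degree at most $k$ satisfies

$$\sum_{x_i\notin A}|\zeta_i-\sigma_i|\,|g(x_i)|\le C[g]\big(nh^d\delta^{q-1}+\log n\big).\tag{18}$$

We abbreviate $\Delta:=nh^d\delta^{q-1}+\sqrt{nh^d\log n}$.

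First take an $h$-good $z\in Z_h^1$ and $g:=\phi((\cdot-z)/h)$. By (17), $f=1/2+o(1)$ on $B(z,h)$, so $\int fg^\sharp\,dx\ge ch^d$. Then (16), (18) and Lemma 5.1(iii) give $\mu nh^d\le C\Delta$. Consequently, at every centre where (17) holds with $v=0$, the bumps in (16) satisfy

$$\Big|\sum_i\zeta_ig(x_i)\Big|\le C[g](\delta\Delta+1).\tag{19}$$

Next take an $h$-good $z\in Z_h^0$ as in Lemma 5.1(iv), and again $g:=\phi((\cdot-z)/h)$. By (18) and (19),

$$c\sqrt{nh^d}\le C\big(nh^d\delta^{q-1}+\log n+\delta\sqrt{nh^d\log n}\big).$$

The last two terms are $o(\sqrt{nh^d})$. Hence $nh^d\ge c\delta^{-2(q-1)}$. In view of (8), this implies

$$h\ge h_n\qquad\text{and}\qquad\Delta\le Cnh^d\delta^{q-1}\sqrt{\log n}.\tag{20}$$

**Step 5: the set $A$ rules out $h\ge h_n$.** Let $w=w_j$ be the largest dyadic number with

$$\delta(Nw)^k\le w^\alpha/\log n.\tag{21}$$

By (15), we have $(Nw)^{k-\alpha}\le1$. Therefore $w\le1/N\le h$ and $w^\alpha\le\delta$. Since $2w$ violates (21), we also have

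$$w^{\alpha-k}\le C\delta N^k\log n\qquad\text{and}\qquad1/N\le(2w)^{1-\kappa/2}.\tag{22}$$

As $w^{\kappa/2}\le\delta^{1/k}\le n^{-\beta/k}$, it follows from (11) that $h\le4n^{4\theta}w^{1-\kappa/2}\le w^{1-\kappa}$. Hence $w\ge h^2\ge n^{-2}$, so $j$ is relevant, and

$$w\ge hn^{-2\kappa}.\tag{23}$$

Choose a $w$-good $z\in Z_{j,k}$, and put $B:=B(z,w/2)$. The separation of $Z_{j,k}$ gives $A\cap B(z,h)=B$. Moreover, (17)–(19) hold at $z$ with $v=0$.

Let $\Pi$ be the polynomial of degree $k$ that agrees with $f^*$ on $B$, so that $\Pi(z+wu)=c_kw^\alpha u_1^k$. Let $T$ be the Taylor polynomial of $f$ at $z$ of degree $k-1$. We test with

$$g:=\phi\Big(\frac{\cdot-z}h\Big)(\Pi-T).$$

By (17) and (22),

$$[g]\le C\delta(Nh)^k\log n\le C\delta n^{4k\theta}\log n.$$

Combining this with (18), (19), Lemma 5.1(iii) and (20), we obtain

$$\Sigma:=\sum_{x_i\in B}(\zeta_i-\sigma_i)g(x_i)\le C[g]\Delta\le Cn^{4k\theta}\,nh^d\delta^q\log^2n.\tag{24}$$

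We now bound $\Sigma$ from below, using three facts. First, (17) and (21) show that on $B$

$$|g-(f^*-f)|=|f-T|\le Cw^\alpha/\log n=:\rho.$$

Second, there is a ball $B'\subset B$ of radius $cw$ on which $g$ has constant sign and $|g|\ge c_1w^\alpha$. Indeed, the polynomial $u\mapsto w^{-\alpha}(\Pi-T)(z+wu)$ has degree $k$ and a coefficient equal to $c_k$. By equivalence of norms, its supremum norm on $B(0,1/4)$ is bounded below. Its gradient on $B(0,1/2)$ is at most $C$ times that norm.

Third, $r-1\le r(q-1)/q$. Thus (23), (20), (8) and (11) give

$$nw^{d+\alpha(r-1)}\ge n^{-2\kappa(d+r\alpha)}\,nh_n^d\,\varepsilon_n^{q-1}\ge n^{\beta(q-1)/2}.$$

The terms $C\log n$ in Lemma 5.1(i) are therefore negligible in the following counts.

Let $x_i\in B$. If $|g(x_i)|>\rho$, then $(f^*-f)(x_i)$ is nonzero and has the sign of $g(x_i)$. By (13), the corresponding term of $\Sigma$ is nonnegative. If $|g(x_i)|\le\rho$, the term is at least $-\rho\,\mathbf 1\{W_i\le2\rho\}$. By (6) and Lemma 5.1(i), the negative terms have total modulus at most

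$$C\rho\,nw^{d+\alpha(r-1)}=o(nw^{d+r\alpha}).$$

Now consider the $i$ for which $x_i\in B'$, $W_i\le c_1w^\alpha/2$, and $S_i$ is opposite to the sign of $g$ on $B'$. For these, the residual $y_i-f(x_i)$ is nonzero and has the sign of $g(x_i)$. Hence $(\zeta_i-\sigma_i)g(x_i)=|g(x_i)|\ge c_1w^\alpha$. By (6) and Lemma 5.1(i), there are at least $cnw^{d+\alpha(r-1)}$ such indices. Altogether, $\Sigma\ge cnw^{d+r\alpha}$.

Comparing this with (24), and using (23) and (11), we find

$$h^{r\alpha}\le Cn^{2\kappa(d+r\alpha)+4k\theta}\,\delta^q\log^2n\le Cn^{9\xi/20}\,\delta^q\log^2n.$$

However, (20) gives $h^{r\alpha}\ge\varepsilon_n^q\ge n^{\xi/2}\delta^q$. For large $n$ these bounds are incompatible. Thus (12) fails for every $\lambda>0$ and $\gamma\in(0,1]$. □

### 5.3 Proofs related to the exact exponents

*Proof of Theorem 4.1.* We use the approximant of [4, Section 2]. Let $\tilde f$ be the product of $f^*$ and a fixed smooth, compactly supported function that equals one on $X$. With $k:=\lfloor\alpha\rfloor+1$ and a standard normal vector $Z$, put

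$$f_0(x):=\sum_{j=1}^k\binom kj(-1)^{j-1}\,\mathbb E\tilde f(x+j\gamma Z/2).$$

Then [4, Theorem 2.4] gives $\|f_0\|_{H_\gamma}\le(2^k-1)(\gamma\sqrt\pi)^{-d/2}\|\tilde f\|_{L_2(\mathbb R^d)}$. Up to sign, $f_0-\tilde f$ is the expectation of a $k$-th difference of $\tilde f$ with step $\gamma Z/2$. Hence $|f_0-f^*|\le C\gamma^\alpha\le C\varepsilon_n$ on $X$. By (4) and (8),

$$\lambda\|f_0\|_{H_\gamma}^2+\mathcal E(f_0)\le C\gamma^{r\alpha}=C\varepsilon_n^q.\tag{25}$$

Let $f:=f_{D,\lambda,\gamma}$ and $u:=f-f_0$, so that $\|u\|_{H_\gamma}\le n^C$. Partition $X$ into congruent cubes $Q$ of side between $c\gamma$ and $\gamma$. By (3) and Cauchy's estimates on polydiscs of radius $\gamma$, the function $u$ is within $\varepsilon_n^q$, on each $Q$, of a polynomial of degree at most $l:=\lceil C\log n\rceil$.

The polynomials of degree at most $l$ that are bounded by $n^C+1$ on $Q$ have an $\varepsilon_n^q$-net in the supremum norm whose log-cardinality is at most $C\log^{d+1}n$. For $p$ in this net, the function

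$$\ell_{Q,p}(x,y):=\mathbf 1_Q(x)\big(\psi(y-f_0(x)-p(x))-\psi(y-f_0(x))\big)$$

is bounded in modulus by $\|p\|_{L_\infty(Q)}\mathbf 1_Q(x)$. Apply Bernstein's inequality and a union bound over all $Q$ and $p$. Since $n\gamma^d$ is a positive power of $n$, we obtain, with probability at least $1-n^{-\varrho}$,

$$|\mathbb E_{\mathrm P}\ell_{Q,p}-\mathbb E_D\ell_{Q,p}|\le C\,\mathrm P_X(Q)\,\|p\|_{L_\infty(Q)}\sqrt{\frac{\log^{d+1}n}{n\gamma^d}}\le s_n\int_Q|p|\,d\mathrm P_X.$$

Here $\mathbb E_D$ is the empirical mean and $s_n:=\varepsilon_n^{q-1}(\log n)^C$. The last step uses (8) and Nikolskii's inequality $\mathrm P_X(Q)\|p\|_{L_\infty(Q)}\le Cl^{2d}\int_Q|p|\,d\mathrm P_X$.

On each $Q$, choose a net element within $2\varepsilon_n^q$ of $u$, and sum over $Q$. Since $f$ minimizes (1), inequality (25) yields

$$\mathcal E(f)\le C\varepsilon_n^q+s_n\|u\|_{L_1(\mathrm P_X)}\le C\varepsilon_n^q+Cs_n\varepsilon_n+s_n\|f-f^*\|_{L_1(\mathrm P_X)}.$$

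Let $c'$ be as in (4). For large $n$ we have $s_n\le c'/2$, and Young's inequality gives

$$s_nt\le\tfrac{c'}2\min\{t^q,t\}+Cs_n^{q/(q-1)},\qquad t\ge0.$$

Hence $s_n\|f-f^*\|_{L_1(\mathrm P_X)}\le\mathcal E(f)/2+Cs_n^{q/(q-1)}$. We conclude that $\mathcal E(f)\le\varepsilon_n^q(\log n)^C$, and (4) completes the proof. □

*Proof of Theorem 4.2.* Write $\beta_*:=\beta(q,q)$, so that $1/\beta_*=2(q-1)+d/\alpha$.

(a) Let $h:=(\log n/n)^{\beta_*/\alpha}$ and $\delta:=C_1h^\alpha$, with $C_1$ large. Partition $X$ into congruent cubes $Q$ of side comparable to $h$. On each $Q$, a Taylor polynomial $T_Q$ of degree less than $\alpha$ is within $\delta/2$ of $f^*$. Split each $Q$ into a fixed number of congruent subcubes. By equivalence of norms, this number can be chosen so that every polynomial $p$ of degree less than $\alpha$ oscillates by at most $\frac12\|p\|_{L_\infty(Q)}$ on each subcube.

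Call such a polynomial $p$ *admissible* for $Q$ if, in every subcube,

- at least a fraction $\tau$ of the observations satisfy $y_i\le p(x_i)+2\delta$, and
- at most a fraction $\tau$ satisfy $y_i<p(x_i)-2\delta$.

On $Q$, let $f_D$ be the first admissible element of a fixed dense sequence of such polynomials, or zero if there is none.

We have $nh^d\delta^{2(q-1)}=C_1^{2(q-1)}\log n$. By the Chernoff and Hoeffding inequalities, the following therefore holds with probability at least $1-n^{-\varrho}$. Every subcube contains at least $cnh^d$ observations. More than a fraction $\tau$ of them satisfy $y_i\le f^*(x_i)+\delta$, and less than a fraction $\tau$ satisfy $y_i<f^*(x_i)-\delta$.

On this event, every $p$ within $\delta/2$ of $T_Q$ on $Q$ is admissible. Conversely, an admissible $p$ can satisfy neither $p>f^*+3\delta$ nor $p<f^*-3\delta$ throughout a subcube. Each subcube thus contains a point with $|p-T_Q|\le4\delta$. The oscillation bound gives $\|p-T_Q\|_{L_\infty(Q)}\le8\delta$, which proves (a).

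(b) Let $\delta:=c_1n^{-\beta_*}$ and $h:=\delta^{1/\alpha}$. Choose $m\asymp h^{-d}$ disjoint balls $B(z_l,h)\subset X$. For $v\in\{-1,1\}^m$ put

$$f_v:=\delta\sum_lv_l\,\phi\Big(\frac{\cdot-z_l}h\Big).$$

These functions are bounded in $C^\alpha(\mathbb R^d)$, and $t_x:=|f_v(x)|$ does not depend on $v$.

On $(-1,1)$, let $\mathrm P_v(\cdot\mid x)$ have the density $c_2\operatorname{dist}(y,\{-t_x,t_x\})^{q-2}$. Here $c_2$ is so small that this part has mass at most $\frac12\min\{\tau,1-\tau\}$. Place the remaining mass at $\pm1$ in such a way that $\mathrm P_v(y\le f_v(x)\mid x)=\tau$. Both atoms then have mass at least $\frac12\min\{\tau,1-\tau\}$.

The mass within distance $s\le1/2$ on either side of $f_v(x)$ is comparable to $s^{q-1}$, uniformly in $t_x$. This is clear for $t_x=0$. For $t_x>0$, the ratio of the two quantities is a positive continuous function of $s/t_x$ with finite positive limits at $0$ and $\infty$. Hence $\mathrm P_v\in\mathcal P_b(\alpha,q,q)$ for small $b$.

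Changing one sign $v_l$ only moves mass $O(\delta^{q-1})$ between the two atoms, and only for $x\in B(z_l,h)$. The Kullback–Leibler divergence between the corresponding laws of the sample is therefore at most $Cnh^d\delta^{2(q-1)}=Cc_1^{1/\beta_*}$. For small $c_1$, Assouad's lemma [15, Theorem 2.12] bounds the maximal expected $L_1$-error below by $cm\delta h^d\ge cn^{-\beta_*}$. □

## References

Results of [4] are quoted with the numbering of the preprint. For general facts on SVMs and Gaussian RKHSs, see [12].

[1] M. V. Berry. Faster than Fourier. In *Quantum Coherence and Reality*, pages 55–65. World Scientific, 1994.

[2] S. Boucheron, O. Bousquet, and G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.*, 9:323–375, 2005.

[3] P. Chaudhuri. Global nonparametric estimation of conditional quantile functions and their derivatives. *J. Multivariate Anal.*, 39:246–269, 1991.

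[4] M. Eberts and I. Steinwart. Optimal regression rates for SVMs using Gaussian kernels. Preprint 2011/021, Universität Stuttgart. Published in *Electron. J. Stat.*, 7:1–42, 2013.

[5] M. Farooq and I. Steinwart. Learning rates for kernel-based expectile regression. *Mach. Learn.*, 108:203–227, 2019.

[6] T. Hamm and I. Steinwart. Adaptive learning rates for support vector machines working on data with low intrinsic dimension. *Ann. Statist.*, 49:3153–3180, 2021.

[7] D. Kane, S. Karmalkar, and E. Price. Robust polynomial regression up to the information theoretic limit. arXiv:1708.03257, 2017.

[8] K. Knight. Limiting distributions for $L_1$ regression estimators under general conditions. *Ann. Statist.*, 26:755–770, 1998.

[9] O. Kovrijkine. Some results related to the Logvinenko–Sereda theorem. *Proc. Amer. Math. Soc.*, 129:3037–3047, 2001.

[10] H. Lin and M. Reimherr. Misspecified spectral algorithms with fixed-bandwidth Gaussian kernels are minimax optimal. arXiv:2501.10870, 2025.

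[11] O. H. Madrid Padilla, W. Tansey, and Y. Chen. Quantile regression with ReLU networks: estimators and minimax rates. arXiv:2010.08236, 2020.

[12] I. Steinwart and A. Christmann. *Support Vector Machines*. Springer, New York, 2008.

[13] I. Steinwart and A. Christmann. Estimating conditional quantiles with the help of the pinball loss. *Bernoulli*, 17:211–225, 2011.

[14] C. J. Stone. Optimal global rates of convergence for nonparametric regression. *Ann. Statist.*, 10:1040–1053, 1982.

[15] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, New York, 2009.

[16] C. Wang and X. Feng. Optimal kernel quantile learning with random features. arXiv:2408.13591, 2024.

[17] D.-H. Xiang. Conditional quantiles with varying Gaussians. *Adv. Comput. Math.*, 38:723–735, 2013.
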